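# Learning to Schedule Queueing Networks under Context-Dependent Service Rates: Anytime Minimax Regret against the Optimal Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

Vanishing queue length regret for contextual queueing bandits is known when one job is served per round. We study networks, where heterogeneous servers work in parallel and jobs pass through several stages. Let $J^*$ be the smallest long-run mean queue length attainable with full knowledge of the network, and let $J=1+J^*$. For logistic service rates in dimension $d$ and a known arrival law, we give a horizon-free algorithm with

$$\mathbb E[Q(t)]\le J^*+\widetilde O\big(dJ^2/\sqrt t\big)$$

at every time beyond a polynomial threshold. This matches the single-queue lower bound in $d$, $J$ and $t$, and gives the optimal factor $\epsilon^{-2}$ under capacity slack $\epsilon$. For an unknown arrival law, $d$ becomes $d+\sqrt{n_0}$ when there are $n_0$ job types, and $d+\widetilde O(J^2)$ when the law is arbitrary. The only stability assumption is $J^*<\infty$. The main tool is a gradient estimate for optimally controlled networks: when $q$ jobs are present, one more job raises the optimal cost by $O(J(J+q))$. The algorithm calls an exact planner, so the guarantee concerns regret and not running time.

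## 1 Introduction

In a queueing bandit, a scheduler learns service rates from the outcomes of its own decisions (Krishnasamy et al., 2021). Contextual queueing bandits (CQB) let these rates depend on job features (Bae, Kang and Lee, 2026). Bae and Lee (2026b) obtained anytime regret $\widetilde O(d\epsilon^{-9/2}/\sqrt t)$ for CQB under capacity slack $\epsilon$, together with a lower bound of order $\min\{d,\log K\}\epsilon^{-2}/\sqrt t$ for $K$ servers.

In that model only one server works in each round. The computing platforms that motivate it run many servers at once, and this changes the problem in two ways. The optimal policy has no known form, and the system is almost never empty. Learning results for such systems typically prove stability or bound the order of the queue length (Yang et al., 2023; Freund et al., 2023). Results that compete with the optimal policy assume ergodicity across the whole model class (Adler and Subramanian, 2023) or a known stabilizing policy (Liu et al., 2022).

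We ask how fast the optimal queue length of a general network can be learned. Our contributions are as follows.

- We bound the marginal cost of a job in an optimally controlled network in terms of $J^*$ (Theorem 4). The bound has no logarithmic factors and does not depend on the number of job types. It needs no product form, resource pooling or mixing assumption.
- We propose OPAL (Optimistic Planning on an Active List). With a known arrival law, its regret against the optimal policy is $\widetilde O(dJ^2/\sqrt t)$ at every large time (Theorem 5). It knows neither $t$ nor $J^*$. The bound is minimax optimal up to logarithms (Proposition 7), and the exponent of $\epsilon$ is $2$ for any number of bottlenecks (Corollary 6).
- We keep the rate $t^{-1/2}$ when the arrival law is unknown. With finitely many job types, which covers classical multiclass networks, the factor $J^2$ is unchanged. For an arbitrary context distribution we pay an additional $\widetilde O(J^4/\sqrt t)$. We do not know whether this term is necessary.

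To our knowledge, these are the first regret bounds against the optimal policy of a general queueing network that are polynomial in $1/\epsilon$.

The analysis rests on two ideas. First, arrivals are random, so an expensive job would make the optimal value function fluctuate more than a small average cost allows. A maximum principle makes this quantitative. Second, the square root of the value function then behaves like a workload. We use it to move jobs gradually from one estimated model to the next, without waiting for an empty system.

## 2 Problem Setting

### 2.1 Queueing Network and Queue Length Regret

Each job has an observed state in a standard Borel space $\mathcal X$, which records its context and progress. The symbol $\partial$ means "no job". The system state is a finite multiset $s$ of job states. We write $|s|$ for its size and $+$ for multiset union, with $s+\partial=s$.

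There are $K$ servers. A known family $\mathcal S$ of subsets of $[K]$ lists those that can work together. It contains all singletons and is closed under subsets, and $b$ is the largest size of a member. Each round has two steps.

1. The scheduler chooses a member of $\mathcal S$ and assigns distinct jobs to its servers. An attempt on a job in state $x$ by server $k$ succeeds independently with probability $p_{\theta^*}(x,k)$, where $p_\theta(x,k)=\mu(\langle\phi(x,k),\theta\rangle)$ and $\mu$ is the logistic function. The outcome $o\in\{0,1\}$ is observed, and the job moves to $\psi(x,k,o)\in\mathcal X\cup\{\partial\}$.
2. Each of $m$ sources independently delivers $A^i\sim\nu_i$, where $\nu_i$ is a law on $\mathcal X\cup\{\partial\}$. We write $A=A^1+\dots+A^m$ and $\nu=(\nu_1,\dots,\nu_m)$.

The measurable maps $\phi$ and $\psi$ are known, and $\theta^*\in\mathbb R^d$ is unknown. The model includes CQB ($m=b=1$), parallel servers ($\mathcal S=2^{[K]}$), input-queued switches, multi-hop and re-entrant networks, and completion rates that depend on attained service. An incompatible pair has $\psi(x,k,\cdot)=x$.

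Let $Q(t)$ be the number of jobs at the start of round $t$, with $Q(1)=0$. Define

$$J^*=\inf_\pi\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E[Q^\pi(t)],\qquad R_t=\mathbb E[Q(t)]-J^*.$$

The infimum ranges over all nonanticipating policies that know $(\theta^*,\nu)$. No policy has $\limsup_tR_t<0$, so $J^*$ is the strongest limiting benchmark for a horizon-free algorithm.

### 2.2 Assumptions

**Assumption 1.**

1. $\|\phi\|_2\le1$, and $\theta^*$ lies in a known compact convex set $\mathcal B$ contained in the ball of radius $S$. For $\theta\in\mathcal B$, $\dot\mu(\langle\phi(x,k),\theta\rangle)\ge1/\kappa$.
2. There is a known *default rule* $\mathcal X\to[K]$ under which a job leaves after at most $M$ attempts in expectation, for every initial state and every $\theta\in\mathcal B$.
3. For a known $a>0$, every source satisfies $\nu_i(\partial)\ge a$.

**Assumption 2.** $J^*<\infty$.

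**Remark 3.** The default rule need not stabilize the network, and parameters other than $\theta^*$ may describe overloaded networks. In CQB with capacity slack $\epsilon$, one can take $M=1/a=1/\mu(-S)$, and $J^*=O(M/\epsilon)$. A finite-class network with success probabilities bounded away from $0$ and $1$ is covered by one-hot features, with $\mathcal B$ a cube.

We consider three kinds of information about arrivals.

| Case | Arrival law | $d_{\rm eff}$ |
|---|---|---|
| (K) | known | $d$ |
| (F) | unknown, each $\nu_i$ supported on at most $n_0$ points | $d+\sqrt{n_0}$ |
| (A) | unknown and arbitrary, each job able to reach at most $r$ states | $d+J^2\log(2r)$ |

Single-stage jobs have $r=1$. Set $n_0=0$ outside case (F) and $r=1$ outside case (A). Throughout, $C$ denotes a quantity bounded by a fixed polynomial in $m,b,M,1/a,\kappa,S$, and it may change from line to line.

## 3 Challenges and Main Ideas

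### 3.1 Networks Rarely Empty

In the single-queue analysis, a scheduling error is forgotten once the queue empties, which takes about $\epsilon^{-2}$ rounds. Now take $K$ independent queues, each with slack $\epsilon$. They are all empty in only a fraction $\epsilon^K$ of the rounds. Arguments based on empty rounds therefore give a power of $1/\epsilon$ that grows with $K$. We need a bound on the cost of an error that holds even if the error is never forgotten.

### 3.2 The Price of a Job

Call a model $(\theta,\nu')$ *admissible* if $\theta\in\mathcal B$ and $\nu_i'(\partial)\ge a/2$ for all $i$. For $H\ge2$ and $\gamma=1-1/H$, define

$$V(s)=\inf_\pi\mathbb E_s^\pi\sum_{t\ge0}\gamma^t|s_t|,\qquad h=V-V(\varnothing),\qquad g=\frac{V(\varnothing)}H,\qquad G=1+g.$$

Action sets are finite and $|s_t|\le|s_0|+mt$. Hence value iteration converges, a stationary optimal policy exists, and

$$h(s)+g=|s|+\gamma\min_{\text{actions}}\mathbb E[h(s')],\tag{1}$$

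where $s'$ is the next state. For the true model, $G\le1+J^*$ (Lemma 8).

**Theorem 4.** There is $C_*\ge1$, polynomial in $m,M,1/a$, such that for every admissible model, every $H\ge2$, and all $s$ and $x$,

$$0\le h(s)\le C_*G|s|(G+|s|),\qquad 0\le h(s+x)-h(s)\le C_*G^2+5\sqrt{C_*Gh(s)}.$$

For a single queue with $|s|\ge1/\epsilon$, the average-cost relative value has order $|s|^2/\epsilon$. Both bounds therefore have the right order.

The proof starts with the price $f(s)$ of a fresh arrival. An extra job can be left unserved at cost $1$ per round, so $f$ falls by at most $1$ per round in expectation. On the other hand, whenever the source is silent, $h$ falls short of its conditional mean by exactly $f$. A large $f$ thus gives a strictly concave function $\varphi(h)$ a large negative drift. These two facts conflict near the supremum of $f-\varphi(h)$, unless that supremum is small. We then exchange an arbitrary job for the fresh arrivals that accumulate while it is served.

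### 3.3 A Workload for Every Model

Define $W(s)=\sqrt{G^2+h(s)/(C_*G)}$. Theorem 4 gives $W(s+x)^2\le W(s)^2+6W(s)$, and

$$G\le W(s)\le G+|s|,\qquad 0\le W(s+x)-W(s)\le3.\tag{2}$$

A round removes at most $b$ job states and adds at most $b+m$. So every possible transition satisfies

$$|W(s')-W(s)|\le C,\qquad |h(s')-h(s)|\le CGW(s).\tag{3}$$

By (1) and concavity, $W$ has drift of order $-1/G$ when $|s|\ge2G$, apart from a small discounting term. It plays the role of the workload potential of Bae and Lee (2026b), with $1/G$ as the slack. Typically $W=\widetilde O(G)$, so by (3) an error $e$ in the service probabilities costs $\widetilde O(G^2e)$.

One difficulty remains. A state with small workload under one model may have large workload under the next, and this loss could compound over model changes. At each change we therefore put all jobs in a reserve, and release them only while fewer than $2G$ jobs are active. Each release adds at most $3$ to $W$, so the reserve drains at a rate of order $1/G$.

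## 4 Algorithm

**Confidence sets.** A *run* has a budget of $T$ rounds and uses only its own service observations. Let $\Sigma=\kappa I+\sum\phi\phi^\top$, summed over its attempts so far. Let $\hat\theta$ minimize the logistic loss plus $\|\theta\|_2^2/2$ over $\mathcal B$. Fix a $(\kappa+bT)^{-1}$-net $\Theta\subset\mathcal B$ with $\log|\Theta|\le Cd\log T$, and set

$$\mathcal C=\{\theta\in\Theta:\|\theta-\hat\theta\|_\Sigma\le\beta\},\qquad \beta=\frac\kappa2\sqrt{d\log(1+bT)+14\log T}+\sqrt\kappa S+1.$$

This set contains the net point nearest to $\hat\theta$. All ties are broken by fixed rules.

> **Algorithm 1 (one run).** Input: $T$, $H$ and an arrival law $\hat\nu$. In each round:
>
> 1. Start a new *phase* if this is the first round, or if $\det\Sigma$ has more than doubled since the current phase began. In that case choose $\theta\in\arg\min_{\theta'\in\mathcal C}g(\theta',\hat\nu)$, set $G=1+g(\theta,\hat\nu)$, and move every job to the *reserve*.
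> 2. While the *active list* has fewer than $2G$ jobs and the reserve is nonempty, activate the oldest reserved job.
> 3. Apply the optimal action of the model $(\theta,\hat\nu)$ to the active list.
> 4. Update $\Sigma$ and $\hat\theta$, and add new arrivals to the active list.

**Random epochs.** OPAL draws independent integers $\tau_j$, uniform on $[2^j,3\cdot2^{j-1})$, for $j\ge1$. Epoch $j$ consists of the rounds in $[\tau_j,\tau_{j+1})$. Put $T_j=2^{j+1}$.

During the first $F_j=\lceil T_j^{1/4}\rceil$ rounds of the epoch, OPAL serves only jobs that were present at $\tau_j$, one at a time, by the default rule. It then executes Algorithm 1 with $T=T_j$ until the epoch ends.

**Arrival estimates.** In case (K), $\hat\nu=\nu$. Otherwise $\hat\nu_i$ is the empirical law of the first $n=2^j-1$ outputs of source $i$. If its mass on $\mathcal X$ exceeds $1-a/2$, that mass is rescaled to $1-a/2$ and the rest is put on $\partial$. We take $H=T$ in cases (K) and (F), and $H=\lceil\sqrt T\rceil$ in case (A).

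## 5 Main Results

### 5.1 Upper Bound

**Theorem 5.** Let Assumptions 1 and 2 hold, and put $J=1+J^*$. There is $t_0$, polynomial in $C,d,J,n_0,\log(2r)$, such that OPAL satisfies

$$R_t\le C\,d_{\rm eff}\,J^2\,\frac{\log^3t}{\sqrt t}\qquad\text{for every }t\ge t_0.$$

Since $R_t\le mt$, the cumulative regret over $T$ rounds is at most $Cd_{\rm eff}J^2\sqrt T\log^3T+mt_0^2$.

*Proof sketch.* Optimism keeps $g$ below $J^*$, up to a small error. We sum (1) along a run and bound the model errors with (3) and the elliptical potential lemma. This gives regret $\widetilde O(d_{\rm eff}J^2\sqrt T)$ on every interval of the run. After old jobs have been cleared, the law of an epoch does not depend on its starting time. The regret at time $t$ is then an average over $\Theta(t)$ possible ages of the current epoch. Appendix C gives the proof.

Say that the network has *capacity slack* $\epsilon\in(0,1)$ if some stationary, possibly randomized, rule for choosing a job's server has two properties under $\theta^*$. First, it completes any job in at most $M$ expected attempts. Second, $\rho\in(1-\epsilon)\operatorname{conv}\{\mathbf 1_U:U\in\mathcal S\}$, where $\rho_k$ is the expected number of attempts that one round's arrivals need from server $k$. For CQB this is the condition of Bae and Lee (2026b).

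**Corollary 6.** Under capacity slack $\epsilon$, Theorem 5 holds with $J$ replaced by $CK\log^3(Kt)/\epsilon$. In cases (K) and (F), this gives $R_t=\widetilde O(d_{\rm eff}K^2\epsilon^{-2}/\sqrt t)$ beyond a polynomial threshold.

### 5.2 Lower Bound

The next statement transfers Theorem 8 of Bae and Lee (2026b) to our benchmark. The construction is theirs.

**Proposition 7.** There is an absolute constant $c_0$ with the following property. Let $d,K\ge2$, $0<\epsilon\le1/8$ and $t\ge c_0\max\{\epsilon^{-2},d^2\}$. There is a finite family of instances with a common one-context arrival law, $m=b=1$, absolute constants $M,a,\kappa,S$, and $J=\Theta(1/\epsilon)$, on one of which any given algorithm has

$$R_t\ge c_0^{-1}\min\{d,\log K\}\,J^2/\sqrt t.$$

Theorem 5 is therefore optimal in $J$ and $t$, up to logarithms, in cases (K) and (F). Its constant involves $b$ but not $K$, so taking $K=2^d$ shows that the factor $d$ is optimal too.

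## A Additional Related Work

**Queueing bandits.** For CQB, the rate $t^{-1/4}$ (Bae, Kang and Lee, 2026; Bae, Son and Lee, 2026) was improved to $t^{-1/2}$ by Bae and Lee (2026a, 2026b). We take the idea of randomized epoch boundaries from the latter paper. Choi et al. (2026) clear a single nonpreemptive queue and then plan in an estimated model. They also show that in their setting no horizon-free policy approaches the finite-horizon optimum at all times, which is one reason to compare with $J^*$. For parallel servers, Krishnasamy et al. (2018, 2021) compare with the $c\mu$ rule or with a fixed best matching.

**Reinforcement learning.** Optimism with a bound on the relative value function is the standard route to average-cost regret (Bartlett and Tewari, 2009; Jaksch et al., 2010). Determinant doubling is due to Abbasi-Yadkori et al. (2011). Anselmi et al. (2022) and Weber et al. (2024) exploit the structure of one-dimensional queues. The closest general result is the $\widetilde O(\sqrt T)$ Bayesian regret bound of Adler and Subramanian (2023), which also uses a planning oracle. It requires the optimal policy of each model to be geometrically ergodic in every other model, and its episodes end at the empty state.

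**Value function bounds.** Quadratic bounds on relative values in networks are classical, with constants that come from fluid limits or drift conditions (Meyn, 2008; Murthy et al., 2024). Theorem 4 bounds the increments and identifies the dependence on $J^*$. Its proof is a discrete relative of Bernstein's method for gradient estimates, as used by Cheng and Yau (1975).

## B Proof of Theorem 4

Fix an admissible model. In this section $s'$ is the next state under the optimal action at $s$.

**Lemma 8.** We have $0\le h(s+x)-h(s)\le H$ and $g\le mH$. For every multiset $z$,

$$h(s+z)-h(s)\le|z|+\gamma\,\mathbb E[h(s'+z)-h(s')].\tag{4}$$

For the true model, $g\le J^*$.

*Proof.* An action at $s+x$ restricts to an action at $s$ by idling the server of $x$. Induction along value iteration then gives monotonicity. Never serving $x$ costs at most $H$, and $|s_t|\le mt$ gives $g\le mH$. Using the optimal action for $s$ at the state $s+z$ in (1) gives (4).

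For any policy, summing (1) and using $0\le h(s)\le H|s|$ gives

$$Tg\le\sum_{t\le T}\mathbb E[Q(t)]+H\,\mathbb E[Q(T+1)].$$

If the policy has finite average cost, the last term is bounded along a subsequence. Dividing by $T$ gives $g\le J^*$. ∎

### B.1 The Price of a Fresh Arrival

**Lemma 9.** Let $\alpha=a/2$ and $c=(56/\alpha)^{3/2}$. For every source $i$,

$$f(s):=\mathbb E[h(s+A^i)]-h(s)\le\frac{5c}\alpha\,\big(h(s)+G^3\big)^{2/3}.$$

*Proof.* Put $\varphi(u)=c(u+G^3)^{2/3}$, $\Phi=f-\varphi\circ h$ and $\Phi^*=\sup_s\Phi(s)\le H$. Since $G\ge1$, it suffices to prove $\Phi^*\le4c/\alpha$. Suppose otherwise.

Averaging (4) over an independent copy of $A^i$ gives

$$f(s)\le1+\gamma\,\mathbb E[f(s')].\tag{5}$$

Write $s'=z+A^i$, where $z$ includes the service outcomes and the other sources. Let $\alpha_i\ge\alpha$ be the probability that $A^i=\partial$. Given $z$, the variable $h(s')$ has mean $h(z)+f(z)$, and it equals $h(z)$ when $A^i=\partial$. The tangent to $\varphi$ at this mean lies above $\varphi$, and at $h(z)$ the gap is

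$$\Gamma(z)=\int_0^{f(z)}w\,|\varphi''(h(z)+w)|\,dw.$$

Hence $\mathbb E[\varphi(h(s'))\mid z]\le\varphi(\mathbb E[h(s')\mid z])-\alpha_i\Gamma(z)$. Concavity, $\varphi(0)\ge0$ and (1) give

$$\gamma\,\mathbb E\big[\varphi(\mathbb E[h(s')\mid z])\big]\le\varphi\big(h(s)+g-|s|\big)\le\varphi(h(s))+g\varphi'(0)\le\varphi(h(s))+\tfrac23c.$$

Combining these bounds with (5) and $1+\frac23c\le c$, we obtain

$$\Phi(s)\le c+\gamma\Big\{(1-\alpha_i)\Phi^*+\alpha_i\,\mathbb E[\Phi(z)-\Gamma(z)]\Big\}.\tag{6}$$

Suppose $\Phi(z)\ge0$, and let $u=h(z)+G^3\ge1$. Then $f(z)\ge cu^{2/3}$, so

$$\Gamma(z)\ge\frac{(cu^{2/3})^2}2\cdot\frac{2c}{9(u+cu^{2/3})^{4/3}}\ge\frac{c^3}{9(1+c)^{4/3}}\ge\frac{c^{5/3}}{14}=\frac{4c}\alpha.$$

Thus $\Phi(z)-\Gamma(z)\le\Phi^*-4c/\alpha$. This also holds when $\Phi(z)<0$, because the right side is positive. Now (6) and $\gamma\ge1/2$ give $\Phi(s)\le c+\gamma(\Phi^*-4c)\le\Phi^*-c$ for every $s$, a contradiction. ∎

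### B.2 The Price of an Arbitrary Job at Small States

**Lemma 10.** There is $C_*\ge1$, polynomial in $m,M,1/a$, such that $h(s+x)-h(s)\le C_*G^2$ whenever $|s|\le2G$.

*Proof.* Here $C$ involves only $m,M,1/a$. Start from $s+z$, where $|z|=q\ge1$. Serve the jobs of $z$ one at a time by the default rule, and leave all other jobs untouched. The time $\tau$ that this takes is independent of the arrivals.

For one job, $\binom{\tau+2}3$ counts the triples $0\le i\le j\le k<\tau$. Three uses of the Markov property bound its mean by $M^3$. Minkowski's inequality then gives $\mathbb E[\tau^3]\le6M^3q^3$ for $q$ jobs.

Let $\mathcal A_j$ denote the arrivals of $j$ rounds. Iterate (1) along this policy up to $\tau$, which is justified by $0\le h(\cdot)\le H|\cdot|$. This gives

$$h(s+z)\le\mathbb E[\tau(|s|+q+m\tau)]+\mathbb E[h(s+\mathcal A_\tau)].$$

Add the source outputs to $s$ one at a time, and track $v=(\mathbb E[h]+G^3)^{1/3}$. By Lemma 9 and Jensen's inequality, each addition raises $v^3$ by at most $Cv^2$, and so raises $v$ by at most $C$. Hence $\mathbb E[h(s+\mathcal A_j)]+G^3\le(v_s+Cj)^3$, where $v_s=(h(s)+G^3)^{1/3}$. It follows that

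$$h(s+z)-h(s)\le C\big(q|s|+qv_s^2+q^3\big).$$

Taking $s=\varnothing$ shows that $v_z\le CG$ whenever $|z|\le2G$. Taking $|s|\le2G$ and $q=1$ then proves the lemma. ∎

### B.3 All States

Put $\Lambda=C_*G^2$. We use the following observation twice. Suppose $\Phi$ is bounded above, $\Phi(s)\le0$ for $|s|\le2G$, and $\Phi(s)\le\gamma\mathbb E[\Phi(s')]$ otherwise. Then $\sup\Phi\le\max\{0,\gamma\sup\Phi\}$, so $\Phi\le0$.

**The bound on $h$.** We show by induction on $q=|z|$ that

$$\Phi(s):=h(s+z)-(1+q/G)\big(h(s)+q\Lambda\big)\le0\qquad\text{for all }s.$$

The case $q=0$ is trivial, and $\Phi\le qH$. If $|s|\le2G$, write $z=x+z'$. The induction hypothesis at $s+x$ and Lemma 10 give $\Phi(s)\le0$. If $|s|>2G$, then (1) and (4) give

$$\Phi(s)\le q-\frac qG(|s|-g)+\gamma\,\mathbb E[\Phi(s')]\le\gamma\,\mathbb E[\Phi(s')].$$

The observation completes the induction. At $s=\varnothing$ we obtain $h(z)\le C_*Gq(G+q)$.

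**The bound on increments.** Let

$$\Phi(s)=h(s+x)-h(s)-\Lambda-5\sqrt{C_*Gh(s)}.$$

Then $\Phi\le H$, and $\Phi(s)\le0$ for $|s|\le2G$ by Lemma 10. For $|s|>2G$, (1) and the bound just proved give $|s|/2\le h(s)\le\frac32C_*G|s|^2$. Therefore

$$\gamma\,\mathbb E\sqrt{h(s')}\le\sqrt{h(s)-|s|/2}\le\sqrt{h(s)}-\frac{|s|}{4\sqrt{h(s)}}\le\sqrt{h(s)}-\frac1{5\sqrt{C_*G}}.$$

Together with (4), this yields $\Phi(s)\le\gamma\mathbb E[\Phi(s')]$. Hence $\Phi\le0$, which proves Theorem 4. ∎

## C Proof of Theorem 5

In this section $J$ may be any upper bound on $G_*:=G(\theta^*,\nu)$ that holds for all $2\le H\le2t$. Lemma 8 permits $J=1+J^*$.

For a run with budget $T$, put $\ell=\log T$, and let $\theta^\circ$ be the point of $\Theta$ nearest to $\theta^*$. The symbol $\Pi$ denotes a quantity bounded by a fixed polynomial in $C,d,J,n_0,\log(2r),\ell$, and it may change between lines. "Large $T$" means that $T$ exceeds a suitable fixed polynomial in $C,d,J,n_0,\log(2r)$.

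### C.1 Comparing Models

**Lemma 11.** Let $(\theta,\nu)$ and $(\theta',\nu')$ be any two admissible models, and put $\Delta=\|\theta-\theta'\|_2+\sum_i\|\nu_i-\nu_i'\|_{\rm TV}$. Then

$$V(s)-V'(s)\le C\Delta G\big(GH+V'(s)\big),\qquad |1/G-1/G'|\le C\Delta.$$

*Proof.* Under a common action, the two transition laws differ by at most $b\Delta$ in total variation. Use the optimal action of the primed model. By (2) and (3),

$$V(s)-V'(s)\le C\Delta G(G+|s|)+\gamma\,\mathbb E'[V(s')-V'(s')].$$

Iterating proves the first bound. At $s=\varnothing$, it and its mirror image give $|G-G'|\le C\Delta\max\{G,G'\}^2$.

All models on the segment between the two are admissible and have $G\le1+mH$. So $G$ is Lipschitz on this segment, with derivative at most $C\Delta G^2$ in absolute value almost everywhere. Integrating the derivative of $1/G$ gives the second bound. ∎

### C.2 Estimation

Let $w_u$ be the sum of $|p_\theta-p_{\theta^*}|$ over the attempts in round $u$ of a run, where $\theta$ is the parameter of the current phase.

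**Lemma 12.** A run has at most $Cd\ell$ phases. With probability at least $1-T^{-7}$, we have $\theta^\circ\in\mathcal C$ throughout the run and $\sum_uw_u^2\le Cd^2\ell^2$.

*Proof.* The first claim follows from $\det\Sigma\le\kappa^d(1+bT)^d$.

List the attempts of each round in a fixed order. The regularized loss has Hessian at least $\Sigma/\kappa$ on $\mathcal B$. First-order optimality therefore gives

$$\|\hat\theta-\theta^*\|_\Sigma\le\kappa\Big\|\sum(o-p_{\theta^*})\phi\Big\|_{\Sigma^{-1}}+\sqrt\kappa S.$$

By Lemma 16, with probability at least $1-T^{-7}$ the right side never exceeds $\beta-1$. Since $\|\theta^\circ-\theta^*\|_\Sigma\le1$, we then have $\theta^\circ\in\mathcal C$.

Let $\Sigma_0$ be the matrix at the start of a phase, and let $\Sigma'$ be the matrix just before one of its attempts. Then $\|\theta-\theta^*\|_{\Sigma_0}\le2\beta$. At the start of each round of the phase, $\Sigma\succeq\Sigma_0$ and $\det\Sigma\le2\det\Sigma_0$, so $\Sigma\preceq2\Sigma_0$. Hence $\Sigma'\preceq2(1+b)\Sigma_0$, and the error of the attempt is at most $C\beta\|\phi\|_{\Sigma'^{-1}}$. Cauchy–Schwarz within rounds and Lemma 16 finish the proof. ∎

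Put $\delta=\sqrt{n_0\ell/T}$. Set $\zeta\equiv0$ in cases (K) and (F). In case (A), set

$$\zeta(N)=\frac C{\sqrt T}\Big(J^2\ell^2\Upsilon_N+JN\sqrt{\ell\Upsilon_N}\Big),\qquad\Upsilon_N=d+N\log(2r).$$

**Lemma 13.** For large $T$, the following hold with probability at least $1-T^{-7}$.

(i) $G(\theta^\circ,\hat\nu)\le G_*+CJ^2(1+\sqrt{n_0})\,\ell/\sqrt T\le2J$.

(ii) Let $N\in[J,T^{1/4}]$ be an integer, and let $\theta\in\Theta$ satisfy $G(\theta,\hat\nu)\le2J$. Let $y$ consist of at most $N$ states, reachable by distinct jobs that arrive in the first $3T$ rounds. Then the functions of the model $(\theta,\hat\nu)$ satisfy

$$\mathbb E_\nu[h(y+A)]-\mathbb E_{\hat\nu}[h(y+A)]\le C\delta GW(y)+\zeta(N).$$

*Proof.* We have $n\ge T/4$, and rescaling occurs with probability at most $me^{-a^2n/2}$.

In case (F), each empirical law has expected total variation error at most $\sqrt{n_0/n}$. McDiarmid's inequality gives $\sum_i\|\hat\nu_i-\nu_i\|_{\rm TV}\le C\delta$ with the required probability. In case (K) this holds trivially. In both cases, Lemma 11 gives (i) and (3) gives (ii).

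Now consider case (A). Changing one sample moves $\hat\nu$ by at most $4/n$ in total variation, whether or not rescaling occurs.

*Part (i).* Run the optimal discounted policy of $(\theta^*,\nu)$ from the empty state, drawing arrivals with replacement from the samples. Let $q_u$ be its expected queue length at step $u$, averaged over the samples, and let $X=H^{-1}\sum_u\gamma^uq_u$. Then

$$\mathbb E[g(\theta^*,\hat\nu)]\le X+m^2He^{-a^2n/2}.$$

Reveal each sample only when it is first drawn. At step $u$, each source draws an unrevealed sample except with probability at most $u/n$. The conditional arrival law is therefore within $mu/n$ of $\nu$. Summing the Bellman equation with (2) and (3) gives

$$X\le g(\theta^*,\nu)+\frac{CJ}{nH}\sum_u\gamma^u\,u\,(J+q_u)\le g(\theta^*,\nu)+\frac{CJH\ell}n(J+X).$$

In the last step we split the sum at $u=3H\ell$ and used $q_u\le mu$ on the tail. For large $T$, it follows that $\mathbb E[G(\theta^*,\hat\nu)]\le G_*+CJ^2\ell/\sqrt T$. The same computation applies with $G_*$ in place of $J$. Jensen's inequality then gives

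$$\mathbb E[1/G(\theta^*,\hat\nu)]\ge1/G_*-C\ell/\sqrt T.$$

By Lemma 11, one sample changes $1/G(\theta^*,\hat\nu)$ by at most $C/n$, and replacing $\theta^*$ by $\theta^\circ$ changes it by at most $C/T$. McDiarmid's inequality yields $1/G(\theta^\circ,\hat\nu)\ge1/G_*-C\ell/\sqrt T$ with probability at least $1-T^{-8}$. This implies (i).

*Part (ii).* The function $h$ depends on the samples, so we use algorithmic stability. Fix $N$, $\theta$, a source $i$, and at most $N$ (round, source) pairs. Condition on the outputs at these pairs and on the samples of the other sources. Then fix one of the at most $r^N$ multisets $y$ that these jobs can form. At least $n-N\ge n/2$ samples of source $i$ remain i.i.d.; call them $\omega$.

Let $A^{-i}$ have law $\hat\nu_k$ at sources $k<i$ and law $\nu_k$ at sources $k>i$. With $h$ and $G$ computed in $(\theta,\hat\nu)$, define

$$\mathcal L(\omega,x)=\chi\cdot\big(\mathbb E[h(y+A^{-i}+x)]-h(y)\big),\qquad\chi=\min\{1,(2-G/(2J))^+\}.$$

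Theorem 4 gives $0\le\mathcal L\le CJN$.

Change one entry of $\omega$. If $\chi=0$ before and after, then $\mathcal L$ is unchanged. Otherwise Lemma 11 shows that both values of $G$ are at most $8J$, and that $\chi$ changes by at most $CJ/n$. At states with at most $N+m$ jobs, both value functions are at most $CJ(H+N^2)\le CJH$. By Lemma 11, $h$ changes at these states by at most $CJ^2H/n$. Hence $\mathcal L$ changes by at most $CJ^2/\sqrt T$.

The logarithm of the number of choices fixed above is at most $C\ell\Upsilon_N$. Apply Lemma 17 and a union bound. With probability at least $1-T^{-8}$, for all choices, the mean of $\mathcal L(\omega,\cdot)$ under $\nu_i$ is within $\zeta(N)$ of its empirical mean. Restoring the conditioned samples adds at most $CJN^2/n$, which is absorbed into $\zeta(N)$.

When $G\le2J$ we have $\chi=1$. If no rescaling occurs, the differences for $i=1,\dots,m$ telescope to the left side of (ii). ∎

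### C.3 One Run

**Lemma 14.** Let $T$ be large. Consider a run that starts at a fixed round in $(n,2T]$ with $P_0$ jobs, and number its rounds $u=1,\dots,T$. With probability at least $1-T^{-6}$:

(i) $Q(u)\le P_0+\Pi$ for all $u$, and $Q(u)\le\Pi$ for $u\ge CJP_0+\Pi$.

(ii) For every interval $I\subseteq[1,T]$,

$$\sum_{u\in I}\big(Q(u)-J^*\big)\le Cd_{\rm eff}J^2\ell^3\sqrt T+CJ^2P_0^2+\Pi.$$

*Proof.* Let $s_u$ be the active list after step 2, and let $s_u'$ be the active list after step 4. The symbols $h,W,g,G$ refer to the current phase. Let $\mathbb E_u$ be the true conditional expectation given the history and the action of round $u$.

Put $e_u=w_u+\delta$ and $\mathcal E_I=\sum_{u\in I}e_u^2$. We argue pathwise on the events of Lemmas 12 and 13. On these events, every phase has $G\le G(\theta^\circ,\hat\nu)\le2J$, and

$$\mathcal E_{[1,T]}\le\bar{\mathcal E}:=C(d^2+n_0)\ell^2.$$

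**Drift.** Start from (1) for the current model. Removing the discount costs at most $CGW(s_u)^2/H$, because $h\le C_*GW^2$. Next replace the service probabilities using (3), and the arrival law using Lemma 13(ii). For any $N\in[J,T^{1/4}]$ with $|s_u|\le N$, this gives

$$\mathbb E_u[h(s_u')]-h(s_u)\le g-|s_u|+CGW(s_u)e_u+\frac{CGW(s_u)^2}H+\zeta(N).\tag{7}$$

Let $\bar N=\lceil C_1J^2(\ell+\bar{\mathcal E})\rceil$, where $C_1$ is chosen below. For large $T$ we have $\bar N\le T^{1/4}$, and with $N=\bar N$ the last two terms of (7) sum to at most $1$.

Suppose $2G\le|s_u|\le\bar N$. Then $g+1-|s_u|\le-|s_u|/2$ and $W(s_u)\le\frac32|s_u|$. By concavity of the square root,

$$\mathbb E_u[W(s_u')]-W(s_u)\le\frac{\mathbb E_u[h(s_u')]-h(s_u)}{2C_*GW(s_u)}\le-\frac1{6C_*G}+Ce_u\le-\frac1{12C_*G}+CGe_u^2.$$

By (3) and Azuma's inequality, with probability at least $1-T^{-7}$ the centered increments of $W$ sum to at most $C\sqrt{|I|\ell}$ on every interval $I$. Hence, if $I$ lies in one phase and $2G\le|s_u|\le\bar N$ throughout $I$,

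$$\sum_{u\in I}\big[W(s_u')-W(s_u)\big]\le-\frac{|I|}{24C_*G}+CG(\ell+\mathcal E_I).\tag{8}$$

The constants in (8) do not depend on $C_1$.

**The active list.** Call round $u$ *light* if $|s_u|<2G+1$. The first round of a phase is light, and so is every round with an activation. An *excursion* is a light round together with the consecutive non-light rounds that follow it.

We claim that, for an excursion $I=[u_0,u_1]$ and $u\in I$,

$$W(s_u)\le CJ(\ell+\mathcal E_I),\qquad\max\{u-u_0+1,\ |s_u|\}\le C_1J^2(\ell+\mathcal E_I).\tag{9}$$

For $u\le u_0+1$, this follows from (2) and $|s_u|\le2G+1+m$. For larger $u$, we argue by induction. All earlier sizes are at most $\bar N$, so (8) applies to $[u_0+1,u-1]$. Its left side telescopes to $W(s_u)-W(s_{u_0+1})$. This bounds $W(s_u)$, and since $W\ge0$ it also bounds $u-u_0$. Finally, $|s_u|\le2G+1+m(u-u_0)$. A sufficiently large $C_1$ closes the induction.

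Call an excursion and its rounds *regular* if $\mathcal E_I\le\ell$. In regular rounds, $W(s_u)\le CJ\ell$ and $|s_u|\le CJ^2\ell$. By (9), there are at most $CJ^2\bar{\mathcal E}\le\Pi$ other rounds. In all rounds $|s_u|\le\bar N\le\Pi$.

**The reserve.** Each phase change reserves at most $\bar N+m$ active jobs. So the reserve size and the total number of activations are both at most $P:=P_0+\Pi$.

Within a phase, the rounds with a nonempty reserve after step 2 form an initial interval $I$, on which $|s_u|\ge2G$. By (2), the left side of (8) on $I$ is at least $-3$ times the number of activations in $I$. Summing over phases, the reserve is nonempty in at most $CJP+\Pi$ rounds. Its total holding cost is therefore at most $CJP_0^2+\Pi$. After it first empties, it never holds more than $\Pi$ jobs. This proves (i).

**Regret.** Sum (7) over $I$, using $N=\lceil CJ^2\ell\rceil$ in regular rounds and $N=\bar N$ otherwise. This bounds $\sum_{u\in I}(|s_u|-g)$ by three contributions.

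First, $\sum_{u\in I}[h(s_u)-h(s_u')]$ telescopes within phases, apart from activations. By Lemma 10, it is at most $\Pi+CJ^2P$.

Second, consider $\sum_{u\in I}[h(s_u')-\mathbb E_uh(s_u')]$. Restrict it to the rounds satisfying the predictable condition $GW(s_u)\le CJ^2\ell$, which include all regular rounds. By (3) and Azuma's inequality, with probability at least $1-T^{-7}$ the restricted sum is at most $CJ^2\ell^{3/2}\sqrt T$ for every $I$. The other rounds contribute at most $\Pi$.

Third, by Cauchy–Schwarz, the error terms of (7) sum to at most

$$CJ^2\ell\sqrt{T\bar{\mathcal E}}+CJ^3\ell^2\,T/H+T\,\zeta(\lceil CJ^2\ell\rceil)+\Pi\le Cd_{\rm eff}J^2\ell^3\sqrt T+\Pi.$$

Finally, Lemmas 8 and 13(i) give $g\le J^*+CJ^2(1+\sqrt{n_0})\ell/\sqrt T$ in every phase. Adding the cost of the reserve proves (ii). The four failure probabilities sum to at most $T^{-6}$. ∎

### C.4 Regret at a Specified Time

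Fix $t\ge t_0$, and let $2^j\le t<2^{j+1}$. The current epoch is $j-1$ or $j$. Here $\Pi$ is evaluated at $\ell=\log(2t)$.

**Old jobs are cleared.** Condition on all the starting times. Apply Lemma 14 to each epoch $i\le j$ with $2^i\ge\sqrt t$. The failure probabilities sum to at most $t^{-3}$.

The first such epoch starts with at most $3m\sqrt t$ jobs. By Lemma 14(i), epoch $i$ adds at most $mF_i+\Pi$. So all these runs start with $P_0\le C\sqrt t$. Epochs $j-2$ and $j-1$ each last more than $t/16$ rounds, which exceeds $F_j+CJP_0+\Pi$. Lemma 14(i) therefore gives $Q(\tau_i)\le\Pi$ for $i\in\{j-1,j\}$.

Under the default rule, a job survives $k\lceil2M\rceil$ attempts with probability at most $2^{-k}$. So, except with probability $Ct^{-3}$, these old jobs all leave within $C\Pi\log t\le F_i$ rounds.

**Averaging over the starting time.** Let $\widetilde Q_i(u)$ be the queue length at age $u$ in an ideal version of epoch $i$. It starts empty at $\tau_i$, idles for $F_i$ rounds, and then executes a complete run. Couple it to the real system through the same $\hat\nu$, the same arrivals, and the same uniform service variable for each round and server.

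The process $\widetilde Q_i$ is a function of the first $2^i-1$ rounds of arrivals and of the i.i.d. variables from round $\tau_i$ onwards. It is therefore independent of the starting times. If the old jobs are cleared, it agrees with the real epoch from age $F_i$ onwards. Before that age, the real system has at most $\Pi$ more jobs.

The probability that $0\le t-\tau_i<F_i$ is at most $Ct^{-3/4}$. Since $Q(t)\le mt$ and $\Pi\le t^{1/4}$,

$$R_t\le\frac C{\sqrt t}+\sum_{i=j-1}^{j}\frac{\mathbb P(\tau_{i+1}>t)}{2^{i-1}}\sum_{u\in I_i}\big(\mathbb E[\widetilde Q_i(u)]-J^*\big).$$

Here $I_i$ is the interval of possible nonnegative values of $t-\tau_i$. It lies in $[0,T_i)$ whenever $\mathbb P(\tau_{i+1}>t)>0$.

Ages below $F_i$ contribute at most $mF_i^2\le C\sqrt t$ to the inner sum. For the other ages, apply Lemma 14(ii) with $P_0\le mF_i$. Its failure event contributes at most $mT_i^{-4}$. Each inner sum is thus at most $Cd_{\rm eff}J^2\sqrt t\log^3t$. Since $2^{i-1}>t/8$, Theorem 5 follows. ∎

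## D Proof of Corollary 6

By the convention on $J$ in Appendix C, it suffices to prove the following lemma. We use staggered release times, as in deadline-based packet routing (Andrews et al., 2000).

**Lemma 15.** Under capacity slack $\epsilon$, $g(\theta^*,\nu)\le CK\log^3(KH)/\epsilon$ for every $H\ge2$.

*Proof.* Put $\ell=\log(3mKH^6)$, $L=\lceil2M\rceil\lceil2\ell\rceil$ and $D=1+\lceil11KL\ell/\epsilon\rceil$.

Draw server sets independently across rounds, so that server $k$ is included with probability $\sigma_k=\rho_k+\epsilon/K$. To do so, mix a law with marginals $\rho/(1-\epsilon)$ and a uniform singleton, with weights $1-\epsilon$ and $\epsilon$. Route each job by the rule in the slack condition. For a job arriving in round $u$, release its $j$th attempt in round $u+1+(j-1)D$. Each server, when included, performs its earliest released pending attempt.

For the analysis, sample each job's sequence of servers in advance. Its length exceeds $L$ with probability at most $e^{-\ell}$. Consider the first-come-first-served queues fed by these sequences, truncated at length $L$.

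The number of releases to server $k$ in a window $[u,v]$ of $w$ rounds is a sum of independent variables in $[0,L]$, one for each (round, source) pair. Its mean is at most $\rho_kw$. Put $\eta=\epsilon/(4K\sigma_k)\le1/4$, so that $(1+\eta)\rho_k\le(1-\eta)\sigma_k$. By Chernoff bounds and the choice of $D$, except with probability $2e^{-\ell}$,

$$\#\{\text{releases in }[u,v]\}\le(1+\eta)\rho_kw+\frac{L\ell}\eta\le(1-\eta)\sigma_k(w+D-1)-\frac\ell\eta\le\#\{\text{inclusions in }[u,v+D-1]\}.$$

With probability at least $1-H^{-2}$, this holds for all $k$ and all $u\le v\le H^2$, and no job of the first $H^2$ rounds is truncated.

On this event, take $u$ to be the start of the busy period that contains $v$. It follows that every attempt released at $v$ is performed by round $v+D-1$. Each attempt thus ends before the job's next attempt is released, so the rule can be executed online. Off this event, the policy idles after the first violation.

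On the good event, at most $mLD$ jobs are present in each of the first $H^2$ rounds. The failure event and later rounds contribute at most $Cm$ to $g$. Hence $g\le mLD+Cm$. ∎

## E Proof of Proposition 7

Theorem 8 of Bae and Lee (2026b) provides, for $t\ge64\epsilon^{-2}$, a finite family of one-context CQB instances with $S=2$, arrival probability $1/4$ and best service probability $1/(4(1-\epsilon))$. For every algorithm, one of them satisfies

$$\mathbb E[Q(t)-Q^*(t)]\ge c^{-1}\epsilon^{-2}\min\{1,\min\{d,\log K\}/\sqrt t\}.$$

Here $Q^*$ always uses the best server, and $c$ denotes an absolute constant.

This policy is pathwise optimal. Its stationary law satisfies $\mathbb P(Q\ge q)=(1-\epsilon)(1-4\epsilon/3)^{q-1}$ for $q\ge1$, so $J^*=3(1-\epsilon)/(4\epsilon)$.

Couple $Q^*$ with a stationary copy. Their difference is at most the initial length of the copy, and it vanishes once the copy empties. The drift on nonempty rounds is at most $-\epsilon/4$. The geometric tail and Azuma's inequality therefore bound the probability of no empty round by $ce^{-\epsilon^2t/c}$. Cauchy–Schwarz gives $J^*-\mathbb E[Q^*(t)]\le c\,\epsilon^{-1}e^{-\epsilon^2t/c}$. For large $c_0$, this is at most half of the displayed lower bound. ∎

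## F Auxiliary Lemmas

**Lemma 16** (Abbasi-Yadkori et al., 2011, Theorem 1 and Lemma 11). Let $\phi_1,\dots,\phi_N\in\mathbb R^d$ be predictable with norm at most $1$. Let $\xi_1,\dots,\xi_N$ be conditionally $\frac12$-sub-Gaussian martingale differences. Put $\Sigma_k=\kappa I+\sum_{j\le k}\phi_j\phi_j^\top$, where $\kappa\ge1$. Then $\sum_k\|\phi_k\|^2_{\Sigma_{k-1}^{-1}}\le2d\log(1+N)$. Moreover, with probability at least $1-\eta$, for all $k\le N$,

$$\Big\|\sum_{j\le k}\xi_j\phi_j\Big\|^2_{\Sigma_k^{-1}}\le\tfrac14\big(d\log(1+N)+2\log(1/\eta)\big).$$

**Lemma 17** (Bousquet et al., 2020, Corollary 8). Let $\omega=(X_1,\dots,X_n)$ be i.i.d., with $n\ge2$, and let $X$ be an independent copy of $X_1$. Suppose $0\le\mathcal L(\omega,x)\le L$, and changing one entry of $\omega$ changes $\mathcal L(\omega,x)$ by at most $B$ for every $x$. There is an absolute constant $c$ such that, for $\eta\le1/e$, with probability at least $1-\eta$,

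$$\Big|\mathbb E_X[\mathcal L(\omega,X)]-\frac1n\sum_{k=1}^n\mathcal L(\omega,X_k)\Big|\le c\Big(B\log n\,\log\frac1\eta+L\sqrt{\frac{\log(1/\eta)}n}\Big).$$
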